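# SPACE TRANSFORMATIONS, REFLECTION GROUPS AND THE BEST RATE OF CONVERGENCE OF BARRIER-PROJECTIVE METHODS

Claude

*Autonomous unpublished manuscript*

Continuously differentiable transformations of $\mathbb E^n$ into an $n$-dimensional convex set are considered which cover its interior, are non-singular over it, allow the gradient method to be written in the original variables, and create no false local minima. Each of them is shown to be the orbit map of a discrete reflection group. For compact sets and infinitely differentiable transformations of this class, we study the best local rate of convergence of the objective function that the continuous method can guarantee at all non-degenerate minima. It is exponential exactly when the set is diffeomorphic to a cube. It is $t^{-n/(n-1)}$ for a set with a smooth boundary, $n\ge2$. For a polytope other than a combinatorial cube, it is $t^{-2}$ for combinatorial products of simplices and $t^{-1}$ otherwise. Real-analytic transformations with the same properties and more variables do no better.

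## INTRODUCTION

Evtushenko and Zhadan [1, 2] obtain barrier-projective methods by removing a constraint $x\in\Pi$ with a substitution $x=\xi(y)$, applying a gradient method in $y$, and rewriting the result in terms of $x$. They prove exponential convergence under conditions on $\xi$ which, in [1], are verified for an orthant and a parallelepiped. The possibility of returning to the original variables has since been studied in machine learning [3]–[5]. Substitutions which create no false local minima were characterized in [6], and Łojasiewicz exponents for Hadamard parametrizations were found in [7]. Recently, global estimates and local linear rates were obtained in [8] for the orthant and, with a sphere in place of Euclidean space, for the simplex.

These convergence results concern given substitutions. Here we ask which substitutions are possible at all, and how fast the best of them is on a given set. Section 1 shows that a transformation which permits the return to $x$, is non-singular over the whole interior and creates no false minima must fold the space along the mirrors of a reflection group, as $y^2$ and $\sin y$ do. Sections 2–5 use this to determine, for smooth transformations, the compact sets that admit exponential convergence, and the best rate on every smooth convex body and every polytope. The rates are local and refer to the continuous method without equality constraints. Section 6 extends the bounds to transformations with more variables, provided they are real-analytic or a finite gradient step can also be written in terms of $x$.

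The closest geometric results concern transnormal maps [9] and equidistant decompositions [10]–[12]. In particular, Lange [10] proved that a submetry of a complete Riemannian orbifold with discrete fibres is an orbifold covering. In Theorem 1 neither equidistance nor discreteness of the fibres is assumed, and the main work is to control them over the boundary of $\Pi$.

## 1. FAITHFUL TRANSFORMATIONS AND REFLECTION GROUPS

Let $\Pi\subset\mathbb E^n$ be closed and convex, with $\operatorname{int}\Pi\ne\emptyset$, and let $f$ be a function to be minimized on $\Pi$. Take a continuously differentiable map $\xi:\mathbb E^N\to\Pi$ with Jacobian matrix $J(y)$. The gradient method for $\tilde f=f\circ\xi$ is
$$dy/dt=-\nabla\tilde f(y)=-J^\top(y)\nabla f(\xi(y)).\tag{1.1}$$
Until Section 6 we take $N=n$, as in [1]. Put $U=\xi^{-1}(\operatorname{int}\Pi)$. The sets $\xi^{-1}(x)$ are called fibres.

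**Condition A.** *The image of $\xi$ contains $\operatorname{int}\Pi$, and $J(y)$ has rank $n$ for $y\in U$.*

**Condition B.** *The matrix $J(y)J^\top(y)=G(x)$ depends only on $x=\xi(y)$.*

**Condition C.** *The image of every open set is relatively open in $\Pi$.*

Conditions A and B belong to the scheme of [1]. Under B the function $x(t)=\xi(y(t))$ satisfies $dx/dt=-G(x)\nabla f(x)$, which is method (2.5) of [1] without equality constraints. Condition C is an addition. It holds exactly when, for every continuous $f$, local minima of $\tilde f$ are mapped to local minima of $f$ on $\Pi$ [6]. It implies that $U$ is dense. It also implies that if $x_k\to\xi(y)$ in $\Pi$, then for large $k$ the $x_k$ have preimages tending to $y$.

**Definition 1.** *A transformation satisfying Conditions A–C is called faithful.*

The four examples in [1], built from $y^2$, $e^{-y}$, $\sin y$ and $\arctan y$, are faithful. The map $(\sin^2y_1\cos^2y_2,\ \sin^2y_1\sin^2y_2)$ onto a triangle satisfies A and B but not C.

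We need the following facts about a discrete group $W$ of motions generated by reflections [13, Ch. V, §3]. The components of the complement of its mirrors are called chambers, and their facets are called walls. The closure of a chamber meets each orbit exactly once, and if compact it is a product of simplices lying in mutually orthogonal subspaces. The stabilizer of a point is a finite reflection group. We allow $W$ to be trivial, with chamber $\mathbb E^n$.

In the next two lemmas $\xi$ is faithful, and the components of $U$ are called cells.

**Lemma 1.** *Each cell is mapped diffeomorphically onto $\operatorname{int}\Pi$. Fix a cell $\Omega$, and let $\Gamma$ be the set of motions $g$ such that $\xi\circ g=\xi$ on $\Omega$. Then $g\mapsto g\Omega$ is a bijection from $\Gamma$ onto the set of cells.*

**Proof.** On $U$ the map $\xi$ is a local diffeomorphism, so $G$ is continuous and positive definite on $\operatorname{int}\Pi$. A lift of a smooth path $x(t)$, $0\le t\le1$, in $\operatorname{int}\Pi$ has bounded speed, since $\|\dot y\|^2=\langle\dot x,G^{-1}(x)\dot x\rangle$. It therefore extends to the whole interval. The usual monodromy argument on the convex set $\operatorname{int}\Pi$ gives the first assertion.

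The resulting diffeomorphism $y\mapsto y'$ between two cells has Jacobian matrix $J^{-1}(y')J(y)$, which is orthogonal by B. It thus preserves distances locally, and is the restriction of a unique motion. Conversely, each $g\in\Gamma$ gives a continuous right inverse of $\xi$ on $\operatorname{int}\Pi$, so $g\Omega$ is a cell. □

**Lemma 2.** *Let $B\subset\Omega$ be an open ball and let $z\in\partial B\setminus U$. Then the reflection in the tangent hyperplane of $B$ at $z$ belongs to $\Gamma$.*

**Proof.** Let $\psi:\operatorname{int}\Pi\to\Omega$ be the inverse of $\xi$. We first show that if $w\in g\overline\Omega$, $g\in\Gamma$, and $w$ is isolated in its fibre, then
$$g\psi(x)\to w\quad\text{as }x\to\xi(w),\ x\in\operatorname{int}\Pi.\tag{1.2}$$
The image of a small sphere about $w$ misses some ball $V$ about $\xi(w)$. The connected set $g\psi(V\cap\operatorname{int}\Pi)$ misses this sphere and has points arbitrarily close to $w$. Hence it lies inside the sphere, which proves (1.2).

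The balls $gB$, $g\in\Gamma$, are disjoint and congruent, so a bounded set contains $gz$ for only finitely many $g$. Let $\xi(z')=\xi(z)$ and let $y_k\to z$, $y_k\in\Omega$. By C and Lemma 1 there are $g_k\in\Gamma$ with $g_ky_k\to z'$. Then $g_kz\to z'$, so $z'\in\Gamma z$. The fibre of $z$ is therefore discrete.

Now let $y_k\to z$, $y_k\in g_k\Omega$. By (1.2), $g_k^{-1}y_k=\psi(\xi(y_k))\to z$. Hence $g_kz\to z$, and $g_kz=z$ for large $k$. Thus some open ball $O$ about $z$ meets only cells $g\Omega$ with $gz=z$. There are at most two of these, because three disjoint balls cannot have a common boundary point.

If a fibre has $k$ points in $O$, then by C some fibre over $\operatorname{int}\Pi$ has at least $k$ points in $O$, and these lie in different cells. Consequently every point of $O$ is isolated in its fibre. If only one cell met $O$, then $\xi$ would be injective on $O$, and invariance of domain would give $z\in U$. So exactly two cells $\Omega$ and $s\Omega$ meet $O$, and $sz=z$.

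Their closures cover $O$, since $U$ is dense. By (1.2), the points of $O$ common to both closures are fixed by $s$. The fixed subspace of $s$ therefore disconnects $O$ and is a hyperplane. Hence $s$ is a reflection. Its mirror passes through $z$, and is tangent to $B$ because $sB\cap B=\emptyset$. □

**Theorem 1.** *A continuously differentiable map $\xi:\mathbb E^n\to\Pi$ is faithful if and only if there is a discrete reflection group $W$ with a chamber $\Omega$ such that $\xi$ is $W$-invariant, maps $\Omega$ diffeomorphically onto $\operatorname{int}\Pi$, and maps $\overline\Omega$ homeomorphically onto a relatively open subset of $\Pi$.*

**Proof.** For such a map the fibres are the orbits, which gives A and B. The identity $\xi(O)=\xi(WO\cap\overline\Omega)$ gives C.

Conversely, let $\xi$ be faithful, and let $W$ be generated by all the reflections $s$ of Lemma 2. Applying that lemma to the cell $g\Omega$, $g\in\Gamma$, we get $\xi\circ gsg^{-1}=\xi$ on $g\Omega$, that is, $gs\in\Gamma$. Hence $W\subset\Gamma$. The sets $w\Omega$, $w\in W$, are thus disjoint. It follows that $W$ is discrete and that no mirror meets $\Omega$, so $\Omega$ lies in a chamber.

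If $\Omega$ were not the whole chamber, it would have a boundary point in the chamber. Take a point of $\Omega$ close to it. Its nearest point $z$ outside $U$ also lies in the chamber, but by Lemma 2 it lies on a mirror. This contradiction shows that $\Omega$ is a chamber. By continuity $\xi$ is $W$-invariant.

If $O$ is relatively open in $\overline\Omega$, then $WO$ is open, so $\xi(O)$ is relatively open in $\Pi$. If two points of $\overline\Omega$ had the same image, the images of disjoint neighbourhoods of them would therefore share a point of $\operatorname{int}\Pi$. This is impossible, since $\overline\Omega\cap U=\Omega$. Thus $\xi$ is open and injective on $\overline\Omega$. □

## 2. THE ORDER OF CONVERGENCE

From now on $\Pi$ is compact, "smooth" means infinitely differentiable, and $f$ and $\xi$ are smooth. The letters $c$ and $M$ denote positive constants which may change from line to line. As in [1], $K^*(x|\Pi)$ is the dual of the cone of admissible directions at $x$.

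**Definition 2.** *A point $x_*\in\Pi$ is a non-degenerate minimum of $f$ if $\nabla f(x_*)\in\operatorname{ri}K^*(x_*|\Pi)$ and the excess $\delta=f(x)-f(x_*)$ satisfies $\delta\ge c\|x-x_*\|^2$ for $x\in\Pi$ near $x_*$.*

Every $x_*\in\Pi$ is a non-degenerate minimum of
$$f(x)=\langle p,x-x_*\rangle+\|x-x_*\|^2,\qquad p\in\operatorname{ri}K^*(x_*|\Pi).\tag{2.1}$$
Suppose that $\Pi$ is a polytope with facet inequalities $\ell_j\ge0$. At a non-degenerate minimum $\nabla f(x_*)$ is a strictly positive combination of the gradients of the active $\ell_j$. Since $\langle\nabla f(x_*),x-x_*\rangle\le\delta+M\|x-x_*\|^2$, near $x_*$ we have
$$\delta\ge c\Big(\sum_{j:\,\ell_j(x_*)=0}\ell_j(x)+\|x-x_*\|^2\Big).\tag{2.2}$$

Along (1.1) we have $d\tilde f/dt=-\|\dot y\|^2$, whence
$$\int_{t_1}^{t_2}\|\dot y\|\,dt\le\big[(t_2-t_1)\big(\tilde f(y(t_1))-\tilde f(y(t_2))\big)\big]^{1/2}.\tag{2.3}$$
In particular, solutions exist for all $t\ge0$.

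**Definition 3.** *The transformation $\xi$ has order $\kappa>0$ if, for every $f$ and every non-degenerate minimum $x_*$, there are a neighbourhood $V$ of $x_*$ and a constant $M$ such that*
$$x(t)\to x_*,\qquad f(x(t))-f(x_*)\le Mt^{-\kappa}\quad(t>0)$$
*for all solutions of (1.1) with $x(0)\in V\cap\operatorname{int}\Pi$. It is exponential if the bound can be replaced by $Me^{-ct}$.*

A diffeomorphism between convex bodies will mean a homeomorphism which is smooth and has non-singular Jacobian up to the boundary. It preserves non-degenerate minima, and composition with it preserves faithfulness and the rate of convergence.

All the restrictions on the order come from the next lemma, which uses only the functions (2.1).

**Lemma 3.** *Let a faithful $\xi$ have order $\kappa>1$, and put $d=2\kappa/(\kappa-1)$. Then $\xi$ is onto $\Pi$ and $\overline\Omega$ is compact. For $y_*\in\overline\Omega$, $x_*=\xi(y_*)$, the following hold.*

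(i) *For the function (2.1) and all $y$ near $y_*$,*
$$\tilde f(y)\ge c\|y-y_*\|^d,\qquad\|\xi(y)-x_*\|\ge c\|y-y_*\|^d.\tag{2.4}$$

(ii) *Let $a$ be smooth and non-negative on $\Pi$, with $a(x_*)=0$, $\nabla a(x_*)\ne0$. If $a\circ\xi$ vanishes on $k$ walls through $y_*$, then $2k\le d$.*

**Proof.** Take any $x_*\in\Pi$, the function (2.1), and a solution as in Definition 3 with initial excess $\delta_0>0$. Put $T=\delta_0^{-1/\kappa}$. Applying (2.3) on $[0,T]$ and on the intervals $[2^jT,2^{j+1}T]$, we bound the length of the trajectory by
$$(T\delta_0)^{1/2}+M\sum_{j\ge0}(2^jT)^{(1-\kappa)/2}\le M\delta_0^{1/d}.$$
Hence $y(t)$ converges to a preimage of $x_*$. So $\xi$ is onto, and $\overline\Omega$ is compact by Theorem 1.

The mirrors are invariant under (1.1), since $\tilde f$ is $W$-invariant. A trajectory starting in $\Omega$ thus converges to the unique preimage $y_*\in\overline\Omega$. This gives the first inequality of (2.4) in $\Omega$, and by continuity and invariance in a neighbourhood of $y_*$. The second follows because $f$ is Lipschitz.

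On a segment from $x_*$ to an interior point we have $a(x)\ge c\|x-x_*\|$ near $x_*$. On the preimage of this segment in $\overline\Omega$, therefore, $a\circ\xi\ge c\|y-y_*\|^d$. So the Taylor series of $a\circ\xi$ at $y_*$ has a lowest non-zero form, of degree at most $d$. This form is non-negative and vanishes on $k$ distinct hyperplanes. It is then divisible by the squares of their linear forms, which proves (ii). □

To attain a given order we use the classical argument of Łojasiewicz [14]. Suppose that for some $d\in[2,\infty]$
$$\|\nabla\tilde f(y)\|\ge c\,\delta^{1-1/d}\quad\text{whenever }\xi(y)\text{ is near }x_*.\tag{2.5}$$
A trajectory $x(t)$ which starts close to $x_*$ stays close, because $\delta$ does not increase and $\delta\ge c\|x-x_*\|^2$. Then $\dot\delta\le-c\delta^{2-2/d}$. This gives exponential convergence for $d=2$, order $d/(d-2)$ for $2<d<\infty$, and order $1$ for $d=\infty$.

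Let $Q=\{u:a\le u\le b\}$ be a parallelepiped, and let $u(y)=[a+b+(b-a)\sin y]/2$ be the coordinatewise transformation of [1]. Let $\chi:Q\to\Pi$ be a smooth homeomorphism with non-singular Jacobian in $\operatorname{int}Q$. By Theorem 1, $\xi(y)=\chi(u(y))$ is faithful. For a non-degenerate minimum $x_*=\chi(u_*)$ put
$$F=f\circ\chi-f(x_*),\qquad v=u-u_*,\qquad\rho=\sum_{i\in\sigma}|v_i|+\|v\|^2,$$
where $\sigma$ is the set of $i$ for which $u_{*i}$ equals $a_i$ or $b_i$.

**Lemma 4.** *If for $u\in Q$ near $u_*$*
$$F(u)\ge c\rho^k,\qquad\langle\nabla F(u),v\rangle\ge cF(u),\tag{2.6}$$
*then (2.5) holds with $d=2k$. The second inequality is automatic if $F(u)\ge c\|v\|^2$.*

**Proof.** We have $\|\nabla\tilde f\|^2=\sum\theta_i(\partial F/\partial u_i)^2$, where $\theta_i=(b_i-u_i)(u_i-a_i)$. At interior points near $u_*$ we have $\sum v_i^2/\theta_i\le M\rho$. Cauchy's inequality gives
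$$F\le M\|\nabla\tilde f\|\rho^{1/2}\le M\|\nabla\tilde f\|F^{1/(2k)}.$$
This is (2.5), and it extends to the boundary by continuity.

Now let $F\ge c\|v\|^2$. Write $F=l(v)+q(v)+o(\|v\|^2)$ with $l$ linear and $q$ quadratic. Then $l(v)\ge0$. For small $v$ the point $u_*+4v$ is also in $Q$, so $4l+16q\ge c\|v\|^2$. Hence
$$\langle\nabla F,v\rangle=\tfrac12l+\tfrac18(4l+16q)+o(\|v\|^2)\ge c(l+\|v\|^2)\ge cF.\qquad\square$$

## 3. SETS WHICH ADMIT EXPONENTIAL CONVERGENCE

We show that, up to a diffeomorphism, the parallelepiped of [1] is the only compact example.

**Theorem 2.** *For a compact $\Pi$ the following are equivalent:*

(1) *some smooth faithful transformation has order greater than 2;*

(2) *some smooth faithful transformation is exponential;*

(3) *$\Pi$ is diffeomorphic to a cube.*

**Proof.** For a cube, (2.2) and Lemma 4 with $k=1$ give (2). Thus (3) implies (2), and clearly (2) implies (1).

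Assume (1), so that $d<4$ in Lemma 3. Fix $y_*\in\overline\Omega$ and place the origins at $y_*$ and $x_*$. Take the function (2.1). Along a null vector of the Hessian of $\tilde f$, the cubic term would vanish too, since $\tilde f\ge0$. This contradicts (2.4). The Hessian is therefore positive definite, and near the origin
$$\|y\|^2\le M\|\xi(y)\|.\tag{3.1}$$

Write $y=w+z$, with $z\in\ker J(0)$ and $w\perp\ker J(0)$. Let $R$ be the quadratic part of $\xi$. As $\varepsilon\to0$,
$$\xi_\varepsilon(w+z)=\varepsilon^{-2}\xi(\varepsilon^2w+\varepsilon z)\ \to\ \Xi(w+z)=J(0)w+R(z),$$
together with first derivatives, uniformly on bounded sets.

Let $x\in\Pi$. By (3.1), the preimage $y\in\overline\Omega$ of $\varepsilon^2x$ is $O(\varepsilon)$, and so $J(0)y=O(\varepsilon^2)$. Hence $x=\xi_\varepsilon(y_\varepsilon)$ with bounded $y_\varepsilon$, and $x$ is a value of $\Xi$. By Sard's theorem, the polynomial $\det\Xi'$ is not identically zero.

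Decompose $\mathbb E^n=E_0\oplus E_1\oplus\dots\oplus E_m$, where $E_0$ is fixed by the stabilizer of the origin and its irreducible factors act on $E_1,\dots,E_m$. By invariance, $J(0)$ vanishes on $E_1,\dots,E_m$, and
$$R(z)=R(z_0)+\sum_{i=1}^m\|z_i\|^2r_i,\qquad z_0\in E_0\cap\ker J(0),\quad z_i\in E_i,$$
for certain vectors $r_i$. The rank of $\Xi'$ is thus at most $\dim E_0+m$, and so each $E_i$, $i\ge1$, is a line. Near the origin $\overline\Omega$ is then given by $z_1\ge0,\dots,z_m\ge0$.

Suppose that $E_0\cap\ker J(0)\ne\{0\}$. Choose a non-singular point of $\Xi$ with $z_0\ne0$ and $z_1,\dots,z_m>0$. Changing the sign of $z_0$ gives another non-singular point with the same image. For small $\varepsilon$ the map $\xi_\varepsilon$ takes this value near both points, contrary to the injectivity of $\xi$ on $\overline\Omega$. So $z_0$ is absent, and the linear map
$$(w,s)\mapsto J(0)w+\sum s_ir_i\tag{3.2}$$
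is invertible.

Since $y_*$ was arbitrary, all dihedral angles of the compact chamber are right angles. In suitable coordinates, then, $\overline\Omega=\prod[0,l_i]$. Thus $\xi=\chi(u)$, where $u_i=\sin^2(\pi y_i/(2l_i))$ and $\chi$ is a homeomorphism of the unit cube onto $\Pi$. By Whitney's theorem [15], a smooth function which is even in each of $z_1,\dots,z_m$ is a smooth function of their squares and the remaining variables. Hence $\chi$ is smooth. Its Jacobian is non-singular because (3.2) is invertible. □

## 4. SETS WITH A SMOOTH BOUNDARY

A compact chamber has vertices, whereas a smooth body has none. The next theorem measures the resulting loss of speed.

**Theorem 3.** *Let $n\ge2$ and let the compact set $\Pi$ have a smooth boundary. Then the greatest order of a smooth faithful transformation is $n/(n-1)$. For the unit ball it is attained by*
$$x=\chi(u)=\frac{u}{\sqrt{\|u\|^2+q(u)}},\qquad q(u)=\prod_{i=1}^n(1-u_i^2),\qquad u_i=\sin y_i.\tag{4.1}$$

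**Proof.** Suppose that $\xi$ has order $\kappa>1$. Apply Lemma 3(ii) at a vertex of the chamber, taking for $a$ a smooth defining function of $\Pi$. Since $a\circ\xi$ vanishes on all $n$ walls there, $d\ge2n$. This means that $\kappa\le n/(n-1)$.

A smooth convex body is diffeomorphic to a ball, so it remains to examine (4.1) on $Q=[-1,1]^n$. The map $\chi$ preserves rays from the origin, and $\chi'(0)$ is the identity. Along a ray inside $Q$ the quantity $\|\chi\|^{-2}=1+q/\|u\|^2$ decreases from $\infty$ to $1$ with negative derivative. Hence $\chi$ is a homeomorphism onto the ball, non-singular in the interior.

We verify (2.6) with $k=n$. For an interior minimum it follows from $F\ge c\|v\|^2=c\rho$. Let $\|x_*\|=1$, and let $P$ be the orthogonal projector onto $x_*^\perp$. Near $x_*$ use the coordinates
$$s=\|x\|^{-2}-1=\frac{q(u)}{\|u\|^2},\qquad\omega=\frac{Px}{\langle x,x_*\rangle}=\frac{Pv}{\langle u,x_*\rangle}.$$
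Write $F=\varphi(s,\omega)$. By non-degeneracy, at the origin $\varphi_s>0$, $\varphi_\omega=0$, and $\varphi_{\omega\omega}$ is positive definite. So $F$ lies between two positive multiples of $s+\|\omega\|^2$, and
$$\langle\varphi_\omega,\omega\rangle\ge c\|\omega\|^2-Ms\|\omega\|.$$

Up to smooth positive scalar factors, $s$ equals $\prod_{i\in\sigma}|v_i|$ and $\omega$ equals $Pv$. Their derivatives along $v$ are therefore $(|\sigma|+o(1))s$ and $(1+o(1))\omega$. It follows that $\langle\nabla F,v\rangle\ge c(s+\|\omega\|^2)\ge cF$.

Finally, $\prod_{i\in\sigma}|v_i|+\|Pv\|^2$ has no zero with $\|v\|=1$. Indeed, $Pv=0$ makes $v$ parallel to $u_*$, and $|u_{*i}|=1$ for $i\in\sigma$. Both terms are homogeneous of degree at most $n$, so $F\ge c\|v\|^n\ge c\rho^n$ for small $v$. Lemma 4 gives $d=2n$, that is, order $n/(n-1)$. □

## 5. POLYTOPES

We begin with two constructions. Combinatorially equivalent simple polytopes are known to be diffeomorphic [16]. In the case we need, the diffeomorphism is explicit.

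**Lemma 5.** *A polytope which is combinatorially a product of simplices is diffeomorphic to that product.*

**Proof.** The facets $\{\ell_j=0\}$ split into groups $I_r$ such that a family of facets has a common point exactly when it contains no whole group. The functions
$$\mu_j=\ell_j\Big/\sum_{i\in I_r}\ell_i,\qquad j\in I_r,$$
define a smooth map $\mu$ into the product of standard simplices.

Suppose that $h\ne0$, and either $\mu(x+h)=\mu(x)$ or $\mu'(x)h=0$. In both cases the affine functions $\ell_j-\mu_j(x)\sum_{i\in I_r}\ell_i$ vanish on the line $x+th$. So $\mu$ is constant on the part of this line in $\Pi$, and each $\ell_j$ that vanishes at $x$ vanishes on the whole line. Where the line leaves $\Pi$, a further $\ell_j$ vanishes. This changes $\mu_j$, a contradiction.

Thus $\mu$ is injective and non-singular. It maps interior to interior and boundary to boundary. The image of the interior is then both open and closed in the interior of the product, so $\mu$ is onto. □

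Next we map a cube onto a simplex so that at most two facets of the cube go into any facet of the simplex. For $u\in[0,1]^k$ put $u_0=0$, $u_{k+1}=1$, and
$$h_i=(1-u_i)u_{i+1}\exp(-u_1-\dots-u_i),\qquad\chi_i=\frac{h_i}{h_0+\dots+h_k},\qquad0\le i\le k.\tag{5.1}$$
The denominator is positive, since $h_i>0$ for the last $i$ with $u_i<1$. The products $(1-u_i)u_{i+1}$ are the chain sequences of the theory of continued fractions [17]. The exponential factor is inserted to secure injectivity on the boundary.

**Lemma 6.** *The map (5.1) is a homeomorphism onto the standard simplex, non-singular in the interior. If $x_*=\chi(u_*)$ and $x=\chi(u)$, then for $u$ near $u_*$*
$$\|u-u_*\|^2\le M\Big(\sum_{i:\,x_{*i}=0}x_i+\|x-x_*\|^2\Big).\tag{5.2}$$

**Proof.** Suppose that $h(u')=\lambda h(u)$ with $u'\ne u$. Put $\gamma_i=\ln\lambda+\sum_{j\le i}(u'_j-u_j)$. Then
$$(1-u_i')u'_{i+1}=e^{\gamma_i}(1-u_i)u_{i+1},\qquad0\le i\le k.$$
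Let $m$ be the first index with $\gamma_m\ne0$. Interchanging $u$ and $u'$ if necessary, assume $\gamma_m>0$. We claim that $\gamma_i>0$, $u_i'\ge u_i$ and $u_i<1$ for all $i\ge m$. This holds for $i=m$. The step from $i$ to $i+1$ is immediate if $u_{i+1}=0$. Otherwise the right-hand side is positive, and the equation gives $u'_{i+1}>u_{i+1}$, which completes the step. For $i=k+1$ the claim contradicts $u_{k+1}=1$. Hence $\chi$ is injective. It maps interior to interior and boundary to boundary, and so is onto.

We now show that $v=0$ whenever
$$\chi'(u)v=0,\qquad v_iv_{i+1}=0\ \text{ for all }i\text{ with }u_i=1,\ u_{i+1}=0.\tag{5.3}$$
The first equation means that $h'(u)v=\gamma h(u)$ for some $\gamma$. With $v_0=v_{k+1}=0$ and $\gamma_i=\gamma+\sum_{j\le i}v_j$, it becomes
$$(1-u_i)v_{i+1}-u_{i+1}v_i=\gamma_i(1-u_i)u_{i+1}.$$
If $v\ne0$, we may assume that the first non-zero $\gamma_m$ is positive. We claim that for $i\ge m$ we have $\gamma_i>0$ and $v_i\ge0$, with $v_i>0$ if $u_i=1$. Again this holds for $i=m$. If $u_i<1$, the step follows from $v_{i+1}=u_{i+1}(\gamma_i+v_i/(1-u_i))$. If $u_i=1$, the equation gives $u_{i+1}=0$, and (5.3) gives $v_{i+1}=0$. For $i=k+1$ we reach a contradiction. In particular, $\chi$ is non-singular in the interior.

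If (5.2) failed, there would be a sequence $u\to u_*$ along which the expression in brackets is $o(\|u-u_*\|^2)$. When $u_{*i}=1$ and $u_{*,i+1}=0$ we have $x_i\ge c(1-u_i)u_{i+1}$. So a limit of the unit vectors $(u-u_*)/\|u-u_*\|$ would satisfy (5.3) at $u_*$, which is impossible. □

**Theorem 4.** *Let $\Pi$ be a polytope, and consider smooth faithful transformations.*

(a) *If $\Pi$ is combinatorially a cube, there is an exponential transformation.*

(b) *If $\Pi$ is combinatorially a product of simplices but not a cube, the greatest order is 2.*

(c) *In all other cases the greatest order is 1.*

**Proof.** Part (a) follows from Lemma 5 and Theorem 2.

For (b), use Lemma 5 and apply (5.1) to each factor. By (2.2) and (5.2), $F\ge c\|v\|^2\ge c\rho^2$, and Lemma 4 gives order 2. A greater order would make $\Pi$ diffeomorphic to a cube. A diffeomorphism preserves $\dim K^*(x|\Pi)$ and hence the faces, so $\Pi$ would be a combinatorial cube.

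For (c), we first attain order 1 on any polytope. With $z$ running over the vertices, put
$$\xi(y)=\sum_z\pi_zz,\qquad\pi_z=e^{\langle z,y\rangle}\Big/\sum_{z'}e^{\langle z',y\rangle}.$$
This is the mean-value map of an exponential family. It is a diffeomorphism onto $\operatorname{int}\Pi$ [18], and so is faithful. Its Jacobian is the covariance matrix, whence
$$S:=\sum_z\pi_z\langle\nabla f(x),z-x\rangle^2=\langle\nabla f,J\nabla f\rangle\le M\|\nabla\tilde f\|.$$
To obtain (2.5) with $d=\infty$, it suffices to prove $S\ge c\delta$ near $x_*$.

Let $\Phi$ be the face with $x_*\in\operatorname{ri}\Phi$, let $m$ be the total weight of the vertices outside $\Phi$, and let $r=\|x-x_*\|$. Then $\delta\le M(m+r^2)$. Also $S\ge cm$, because $\langle\nabla f(x_*),z-x_*\rangle>0$ for $z\notin\Phi$. If the required inequality fails, there is therefore a sequence $x\to x_*$, $x\ne x_*$, with $m=o(r^2)$ and $S=o(r^2)$. We may assume that $\pi\to\pi^*$ and $(x-x_*)/r\to h$. The unit vector $h$ is parallel to $\Phi$.

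Write $x_*=\sum\lambda_zz$ as a convex combination with positive weights on all vertices of $\Phi$. Since $\ln\pi_z$ is affine in $z$, we have $\sum\lambda_z\ln\pi_z=\sum\pi^*_z\ln\pi_z$, and the right-hand side is bounded. Hence $\pi_z^*>0$ for all $z\in\Phi$. Now $S=o(r^2)$ gives $\langle\nabla f(x),h\rangle=o(r)$. Thus $\langle\nabla^2f(x_*)h,h\rangle=0$, contrary to non-degeneracy.

It remains to show that order $\kappa>1$ forces $\Pi$ to be a combinatorial product of simplices. We may take $n\ge2$. By Lemma 3, $\xi$ is a homeomorphism of the product of simplices $\overline\Omega$ onto $\Pi$.

We claim that each wall is mapped into a single facet. The image of its relative interior is a connected open subset of $\partial\Pi$, and faces of dimension less than $n-2$ cannot disconnect it. If the claim fails, this image therefore contains a relatively interior point $x_*=\xi(y_*)$ of an $(n-2)$-dimensional face $\{\ell_1=\ell_2=0\}$. On the wall near $y_*$ we have $(\ell_1\circ\xi)(\ell_2\circ\xi)=0$. So the restriction to the wall of one factor, say the first, has zero Taylor series at $y_*$. But on a segment from $x_*$ into the relative interior of the second facet, (2.4) gives
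$$\ell_1(x)\ge c\|x-x_*\|\ge c\|y-y_*\|^d,$$
and near $y_*$ the preimage of this segment lies in the wall. This contradiction proves the claim.

Let $\phi$ be the resulting map from walls to facets. Each facet is the union of the images of the walls assigned to it, since these closed sets cover its relative interior. Hence a family of facets has a common point exactly when it equals $\phi(I)$ for a family $I$ of walls with a common point.

The latter families are the independent sets of a partition matroid of rank $n$. By a theorem of Nash-Williams [19, Theorem 42.1], the images of the independent sets of a matroid under any map are the independent sets of a matroid. So the intersecting families of facets form a matroid of rank at most $n$. In particular, $\Pi$ is simple, and the bases correspond to its vertices.

Every edge has two ends, so every independent set of size $n-1$ extends to a basis in exactly two ways. Thus the complement of each matroid hyperplane, that is, each circuit of the dual matroid, has two elements. The facets therefore split into classes such that the dual bases contain exactly one facet from each class. The vertices of $\Pi$ correspond to all the ways of omitting one facet from each class. These are the incidences of a product of simplices. □

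For example, the best rate is exponential on any convex quadrilateral, $t^{-2}$ on a triangle or a disc, and $t^{-1}$ on a pentagon. It is also $t^{-1}$ on the $\ell_1$-ball for $n\ge3$, which is not simple. These bounds do not concern a simplex treated as an orthant with an equality constraint [1], or as the image of a sphere [8]. Part (b) shows that the exponential convergence obtained in those ways is unavailable to a smooth faithful transformation of $\mathbb E^n$ when $n\ge2$.

## 6. TRANSFORMATIONS WITH ADDITIONAL VARIABLES

Now let $N\ge n$. We require that a gradient step of any length can be written in the original variables.

**Condition D.** *For $y\in U$ and $p\in\mathbb E^n$ the point $\xi(y+J^\top(y)p)=E(x,p)$ depends only on $x=\xi(y)$ and $p$.*

For faithful transformations with $N=n$ this follows from Theorem 1. It also holds for every real-analytic faithful transformation. Indeed, by A and B the map $\xi:U\to\operatorname{int}\Pi$ is a Riemannian submersion for the metric $G^{-1}$. For small $t$ the curve $\xi(y+tJ^\top(y)p)$ is therefore the geodesic with initial velocity $G(x)p$ [20], and analytic continuation in $t$ gives D. For smooth non-analytic maps with $N>n$ we do not know whether D follows from A–C.

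**Theorem 5.** *Let $\xi$ be a smooth faithful transformation of $\mathbb E^N$ onto a compact $\Pi$, satisfying Condition D. For $y_0\in U$ the $n$-dimensional plane $H=y_0+\operatorname{im}J^\top(y_0)$ is invariant under (1.1), and the restriction of $\xi$ to $H$ is a faithful transformation onto $\Pi$ with the same matrix $G$.*

The proof uses the invariant measure of the geodesic flow on a quotient, as is done for singular Riemannian foliations in [21].

**Proof.** Write $L_x=\xi^{-1}(x)$. For interior $x$ this is a closed submanifold whose normal space at $y$ is $\operatorname{im}J^\top(y)$.

*Step 1. The distance to any fibre is constant on each fibre.* Let $x$ be interior and $y_1,y_2\in L_x$. Let $w\in L_{x'}$ be nearest to $y_1$, and let $y\in L_x$ be nearest to $w$. Then $w=y+J^\top(y)p$ for some $p$. By D and B, the point $y_2+J^\top(y_2)p$ lies in $L_{x'}$, at distance $\|w-y\|\le\|w-y_1\|$ from $y_2$. By symmetry the two distances to $L_{x'}$ are equal. Condition C extends this to boundary points $x$.

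By C and compactness, some bounded set is mapped onto $\Pi$. The same transfer of normal vectors shows that some ball of $H$ is mapped onto $\Pi$. The Jacobian determinant of $\xi|_H$ is at most $(\det G)^{1/2}$ in absolute value, so the area formula gives
$$\int_{\operatorname{int}\Pi}(\det G)^{-1/2}dx<\infty.\tag{6.1}$$

*Step 2. For interior $x$, the point $E(x,p)$ is interior for almost all $p$.* Put $\nu(y,p)=y+J^\top(y)p$ on $L_x\times\mathbb E^n$. Let $O$ be the set of points $w$ which have a unique nearest point $y\in L_x$, with $\nu$ non-singular at the corresponding pair $(y,p(w))$. This set has full measure, by the differentiability almost everywhere of the distance and by Sard's theorem. By the inverse function theorem, $O$ and $p(O)$ are open.

Let $w,w'\in O$ lie in one fibre, with nearest points $y,y'$ and common distance $r$ to $L_x$. For $0<t<1$, Step 1 gives a point $w_t$ in the fibre of $y'+t(w'-y')$ such that $\|w-w_t\|\le(1-t)r$ and $\operatorname{dist}(w_t,L_x)\le tr$. Uniqueness of the nearest point forces $w_t=y+t(w-y)$. So $E(x,tp(w))=E(x,tp(w'))$, and differentiation at $t=0$ gives $p(w)=p(w')$.

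Thus $E(x,\cdot)$ is injective on $p(O)$, and invariance of domain gives $O\subset U$. The Jacobian determinant of $\nu$ is a polynomial in $p$, non-zero at $p=0$. Hence $\nu^{-1}(\mathbb E^N\setminus U)=L_x\times\{p:E(x,p)\in\partial\Pi\}$ has measure zero.

*Step 3. Curvature decays along normal lines.* Let $x$ be interior, $y\in L_x$, $v=J^\top(y)p$ and $V=\ker J(y)$. The map $\nu(\cdot,tp)$ sends $L_x$ into one fibre. Its derivative at $y$ is $I+tA$ for a linear map $A:V\to\mathbb E^N$. Here $AV\perp v$, since $\|J^\top p\|$ is constant on $L_x$.

This derivative is injective for all but finitely many $t$. Apart from these, whenever $y+tv\in U$ we have
$$\ker J(y+tv)=(I+tA)V\perp v.\tag{6.2}$$
By continuity, for all $t$ with $y+tv\in U$ the vector $v$ is normal to the fibre, and the orthogonal projector $P(t)$ onto $\ker J(y+tv)$ agrees with one bounded rational function of $t$. Hence $\dot P(t)\to0$ as $t\to\infty$.

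O'Neill's formula [20] for a submersion of flat space states that the Ricci curvature of $G^{-1}$, evaluated on the vector $G(x)p$, is
$$\mathcal R(x,p)=\tfrac32\operatorname{tr}\dot P(0)^2.\tag{6.3}$$

*Step 4. The curvature is zero.* When $x'=E(x,p)$ is interior, put $T(x,p)=(x',p')$, where $J^\top(y+v)p'=v$. This does not depend on $y$, because $G(x')p'$ is the derivative of $E(x,tp)$ at $t=1$. By Step 2, $T$ is defined almost everywhere. It is injective, since $T(x',-p')=(x,-p)$, and it preserves $\langle p,Gp\rangle=\|v\|^2$. Choosing $y$ locally as a smooth function of $x$, we find
$$\langle p',dx'\rangle=\langle v,d(y+v)\rangle=\langle p,dx\rangle+d\|v\|^2/2.$$
So $T$ is symplectic and preserves volume.

By (6.1) the set $\{(x,p):\langle p,Gp\rangle<1\}$ has finite volume. By Poincaré's recurrence theorem, almost every point of it is a limit point of its own iterates. But $\mathcal R(T^k(x,p))=\frac32\operatorname{tr}\dot P(k)^2\to0$. Hence $\mathcal R$ vanishes almost everywhere on this set, and by continuity and homogeneity it vanishes identically.

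Now (6.3) gives $\dot P(0)=0$. Differentiating $P(t)(I+tA)=I+tA$ on $V$, we obtain $AV\subset V$. Take $y=y_0$. By (6.2) and continuity, $\ker J=V$ on $H\cap U$, which is dense in $H$ by Step 2. So $J$ annihilates $V$ throughout $H$. It follows that $H$ is invariant under (1.1), and that $\xi|_H$ satisfies A and B with the same $G$.

Finally, let $w\in H\cap U$ and let $w'\in L_{x'}$ be nearest to $w$. By Step 1 the segment from $w$ to $w'$ is a shortest one between the two fibres. So $w'-w\perp V$ and $w'\in H$. By density, $\operatorname{dist}(w,L_{x'}\cap H)=\operatorname{dist}(w,L_{x'})$ for all $w\in H$. Condition C therefore passes to $\xi|_H$. □

The first paragraph of the proof of Lemma 3 shows, for any $N$, that a transformation of order greater than 1 is onto $\Pi$. Under the assumptions of Theorem 5, its restriction to $H$ has the same order. Theorems 2–4 therefore remain true for smooth faithful transformations in any number of variables that satisfy Condition D. In particular, no real-analytic faithful transformation can exceed the orders found there.
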